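# When and Why Softmax Regression Is Over-Confident

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class classifiers are routinely recalibrated by shrinking their logits, on the premise that maximum likelihood makes them over-confident. For well-specified linear models, this premise has been proved only for two classes and a small ratio $d/n$ of dimension to sample size. We determine whether it extends to more classes. If the classes are symmetric, softmax regression is over-confident at every confidence level, for any number of classes and every $d/n$ at which the estimator stays bounded. An explicit shrinkage factor then reduces the calibration error. Without symmetry the premise is false. Three ordered classes already give under-confidence at some levels, and with many classes the accuracy can exceed the average confidence. Even so, for small $d/n$ the temperature that minimizes test cross-entropy always exceeds one, so temperature scaling can move the confidence in the wrong direction.

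## 1 Introduction

A classifier is over-confident when its top predicted probability exceeds its chance of being right. The standard remedy divides the logits by a temperature larger than one (Guo et al., 2017). Bai et al. (2021) showed that over-confidence arises even in well-specified logistic regression with Gaussian covariates: it occurs at every confidence level when $d/n$ tends to a sufficiently small constant. They define the multi-class calibration error for their experiments, but their theorems concern two classes. This leaves open the setting in which temperature scaling is mostly used. *Is softmax regression over-confident?*

Our starting point is the analysis of Mixup by Zhang et al. (2022). For the mean estimator in a two-class Gaussian model, they observe that one ratio, $\langle\hat\theta,\theta^*\rangle/\|\hat\theta\|^2$, governs calibration. Estimation noise pushes it below one in high dimension, and the shrinkage induced by Mixup compensates. We carry this idea to the softmax maximum likelihood estimator, which has no closed form.

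The **first contribution** is a proof that, for symmetric classes, the analogous ratio lies below an explicit factor of James–Stein type. Over-confidence at every level follows, and shrinking by that factor improves calibration. Nothing is assumed about the number of classes or the signal strength, and $d/n$ need not be small.

The **second contribution** shows that the symmetry cannot be dropped. The theorem of Bai et al. fails for three classes, and for many classes even its averaged form fails.

The **third contribution** is a first-order formula for the optimal temperature under arbitrary class geometry.

**Outline of the paper.** Section 2 fixes the setting. Sections 3 and 4 treat symmetric and asymmetric classes, Section 5 treats temperature scaling, and Section 6 lists what remains open. All proofs are in the Appendix.

### 1.1 Related Work

Sur and Candès (2019) and Zhao et al. (2022) describe the binary estimator through fixed-point equations, whose numerical solution shows inflated coefficients. Clarté et al. (2023) evaluate calibration from such equations, and Li and Sur (2025) construct calibrated binary predictors. The recent results of Chen and Mazumdar (2026) on estimation error and of Sterzinger (2026) on shrinkage are also binary. Bai et al. (2021) give an example of under-confidence, but it requires a specially designed activation. Ours use the ordinary softmax.

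Multi-class asymptotics were developed by Loureiro et al. (2021), Tan and Bellec (2023) and Asgari et al. (2025). The limiting equations in Proposition A.1 belong to this line of work and are not new. We derive the version we need by the leave-one-out method of El Karoui (2018). To our knowledge, the sign of the multi-class calibration error had not been determined from them.

Conditioning on a logit shifted by its own label, as we do in Section A.2, resembles the conditional score of Stefanski and Carroll (1987). Our small-$d/n$ expansion parallels the bias formula of Cordeiro and McCullagh (1991). Theorem 5.1 is a rigorous multi-class counterpart of the shrinkage heuristic of Copas (1983) and van Houwelingen and le Cessie (1990).

## 2 Preliminaries

### 2.1 Notations

There are $K\ge2$ classes. Logits lie in $\mathbb V=\{v\in\mathbb R^K:\sum_jv_j=0\}$, and $I$ is the identity on $\mathbb V$. Put $\bar e_j=e_j-\mathbf 1/K$. The softmax is $p_j(v)=e^{v_j}/\sum_le^{v_l}$. Its Jacobian $H=\operatorname{diag}(p)-pp^\top$ is positive definite on $\mathbb V$. Weight matrices $\Theta\in\mathbb R^{K\times d}$ have columns in $\mathbb V$ and carry the Frobenius norm and inner product. "With high probability" (w.h.p.) means with probability tending to one over the training set.

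### 2.2 Softmax regression

Fix $\Theta^*$, and write $\eta=\Theta^*x$ and $\Gamma=\Theta^*\Theta^{*\top}$.

**Definition 2.1 (Softmax model).** Draw $x\sim\mathcal N(0,I_d)$ and then $y\sim p(\eta)$.

For $K=2$ this is the model of Bai et al. From $n$ independent samples we compute
$$\hat\Theta=\arg\min_\Theta L_n(\Theta),\qquad L_n(\Theta)=-\sum_{i=1}^n\log p_{y_i}(\Theta x_i).$$
The predictions are invariant under invertible linear maps of $x$, so a general covariance reduces to the identity.

**Assumption 2.1.** $K$ and $\Gamma$ are fixed and $d/n\to\kappa\in(0,1)$. For some constant $B$, w.h.p. $\hat\Theta$ exists and $\|\hat\Theta\|\le B$.

This excludes the regime in which the estimator diverges. Section A.4 verifies it in the softmax model for all small $\kappa$.

### 2.3 Calibration for classification

For a test point, let $\hat y=\arg\max_j(\Theta x)_j$ and $\hat p=p_{\hat y}(\Theta x)$. Define
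$$\Delta_\tau(\Theta)=\tau-\mathbb P(y=\hat y\mid\hat p=\tau),\qquad \mathrm{ECE}(\Theta)=\mathbb E|\Delta_{\hat p}|,\qquad\mathrm{Gap}(\Theta)=\mathbb E\hat p-\mathbb P(y=\hat y).$$
A positive $\Delta_\tau$ means over-confidence at level $\tau$. Let $t^*$ minimize the test cross-entropy of $t\hat\Theta$ over $t$. The optimal temperature is $1/t^*$.

## 3 Calibration with Symmetric Classes

### 3.1 Problem set-up

The classes are *symmetric* if $\Gamma=\gamma^2I$ for some $\gamma>0$. Equivalently, the rows of $\Theta^*$ form a regular simplex. Two classes with $\Theta^*\neq0$ are always symmetric. In this section we also allow the $K$-class version of the model of Zhang et al.

**Definition 3.1 (Gaussian mixture).** The classes are symmetric, $y$ is uniform, and $x\mid y\sim\mathcal N(\theta_y^*,I_d)$, where $\theta_y^*$ is row $y$ of $\Theta^*$.

Here too $y\mid x\sim p(\eta)$. The calibration ratio and our shrinkage factor are
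$$\hat\rho=\frac{\langle\hat\Theta,\Theta^*\rangle}{\|\hat\Theta\|^2},\qquad\hat t=1-\frac{K(K-1)\,d}{(n-d)\,\|\hat\Theta\|^2}.$$
The factor $\hat t$ is computed from the training data and is smaller than one.

### 3.2 Softmax regression is over-confident

**Theorem 3.1.** *In either model, with symmetric classes and under Assumption 2.1, there is $c>0$ such that w.h.p. $c\le\hat\rho\le\hat t-c$.*

The next theorem translates this bound into calibration.

**Theorem 3.2.** *Under the same conditions, the following hold.*

*(a) For every $\tau\in(1/K,1)$ there is $c_\tau>0$ such that w.h.p. $\Delta_\tau(\hat\Theta)\ge c_\tau$.*

*(b) For some $c>0$, w.h.p. $\mathrm{ECE}(\hat t\hat\Theta)\le\mathrm{ECE}(\hat\Theta)-c$. Moreover, $t^*\le\hat\rho+o_P(1)$.*

*(c) In the Gaussian mixture, $\mathrm{ECE}(\hat\rho\hat\Theta)\to0$ in probability.*

The proof gives more than (a): the limiting classifier is over-confident at every nonzero logit vector.

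**Intuition behind the results.** The likelihood equations say that the training residuals are uncorrelated with both the true and the fitted logits. Each training point has also pulled its own logit toward its label. If the ratio were too large, this pull would leave the training predictions under-confident and violate one of the two equations. We make this precise by exchanging two classes at a time, and use log-concavity to control the estimation noise.

## 4 Asymmetric Classes Can Be Under-Confident

We use one family of examples.

**Definition 4.1 (Ordered model).** This is the softmax model with two classes $+$ and $-$, together with $N$ neutral classes, and $\eta=\gamma Z(e_+-e_-)$ for $Z\sim\mathcal N(0,1)$.

**Theorem 4.1.** *Take $N=1$, so that $K=3$, and any $\gamma>0$. There are $c,\kappa_0>0$ and a smooth function $\varpi\ge0$, compactly supported in $(1/3,1/2)$, such that for $\kappa\le\kappa_0$, w.h.p.*
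$$\mathbb E\big[\varpi(\hat p)\,\Delta_{\hat p}(\hat\Theta)\big]\le-c\kappa .$$

Thus the classifier is under-confident on a set of levels of positive probability. With more classes, under-confidence can dominate on average.

**Theorem 4.2.** *Let $N$ be a sufficiently large constant and $\gamma^2=4\log\log N$. There is $\kappa_0>0$ such that for $\kappa\le\kappa_0$, w.h.p.*
$$\mathrm{Gap}(\hat\Theta)\le-\kappa\,\frac{\log^2N}{2\gamma^2}.$$

The cause is noise in the logits of the neutral classes. It inflates the softmax denominator and takes probability away from the class that is predicted.

## 5 Extension to Temperature Scaling

Unlike the top-label error, cross-entropy calls for shrinkage in every geometry.

**Theorem 5.1.** *In the softmax model with any $\Gamma\ne0$, there are $C,\kappa_0>0$ such that for $\kappa\le\kappa_0$, w.h.p.*
$$\Big|\,t^*-1+\frac{(K-1)\kappa}{\mathbb E[\eta^\top H(\eta)\eta]}\Big|\le C\kappa^{3/2}.$$

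Shrinking the logits lowers the confidence and leaves the accuracy unchanged. In the model of Theorem 4.2, optimal temperature scaling therefore widens the gap between the two.

## 6 Conclusion and Discussion

Over-confidence of logistic regression extends to any number of symmetric classes, throughout the regime in which the estimator is bounded. It does not extend to general class geometry.

Our models have Gaussian covariates and no intercepts, and we have not optimized the number of classes in Theorem 4.2. We prove $t^*<1$ for symmetric classes at every admissible $\kappa$, and for arbitrary classes at small $\kappa$. Whether it holds for arbitrary classes at every admissible $\kappa$ remains open.

## References

- Asgari, Montanari, Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
- Bai, Mei, Wang, Xiong (2021). Don't just blame over-parametrization for over-confidence. *ICML*.
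- Chen, Mazumdar (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
- Clarté, Loureiro, Krzakala, Zdeborová (2023). Theoretical characterization of uncertainty in high-dimensional linear classification. *Mach. Learn.: Sci. Technol.*
- Copas (1983). Regression, prediction and shrinkage. *JRSS B*.
- Cordeiro, McCullagh (1991). Bias correction in generalized linear models. *JRSS B*.
- El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *PTRF*.
- Guo, Pleiss, Sun, Weinberger (2017). On calibration of modern neural networks. *ICML*.
- Li, Sur (2025). Optimal and provable calibration in high-dimensional binary classification. arXiv.
- Loureiro, Sicuro, Gerbelot, Pacco, Krzakala, Zdeborová (2021). Learning Gaussian mixtures with generalised linear models. *NeurIPS*.
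- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Stefanski, Carroll (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*.
- Sterzinger (2026). Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
- Sur, Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
- Tan, Bellec (2023). Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. *NeurIPS*.
- van Houwelingen, le Cessie (1990). Predictive value of statistical models. *Stat. Med.*
- Zhang, Deng, Kawaguchi, Zou (2022). When and how Mixup improves calibration. *ICML*.
- Zhao, Sur, Candès (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli*.

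# Appendix

## A Technical Details

We use the Efron–Stein and Hanson–Wright inequalities, and Prékopa's (1973) theorem that convolution preserves log-concavity.

### A.1 The limiting equations

Put $\hat A=\hat\Theta\Theta^{*\top}\Gamma^+$ and $\hat R=\hat\Theta\hat\Theta^\top-\hat A\Gamma\hat A^\top$. In both models a test point satisfies $\hat\Theta x=\hat A\eta+\xi$, where $\xi\sim\mathcal N(0,\hat R)$ is independent of $(\eta,y)$. Let $\hat\Lambda=\operatorname{tr}_d[\nabla^2L_n(\hat\Theta)^{-1}]$, where $\operatorname{tr}_d$ is the partial trace over $\mathbb R^d$.

**Proposition A.1.** *Under Assumption 2.1, $(\hat A,\hat R,\hat\Lambda)$ is within $o_P(1)$ of a bounded deterministic sequence. Let $(A,R,\Lambda)$ be any limit point of that sequence. Then $\Lambda\succ0$. Define*
$$V=A\eta+\xi,\quad\xi\sim\mathcal N(0,R),\qquad M=V+\Lambda\psi,\quad\psi=e_y-p(M),$$
*where $\xi$ is independent of $(\eta,y)$, and set $J=\mathbb E[H(M)(I+\Lambda H(M))^{-1}]$. Then*
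$$\mathbb E[\psi\eta^\top]=0,\qquad\mathbb E[\psi M^\top]=0,\tag{1}$$
$$J\Lambda=\kappa I,\qquad JR=\mathbb E[\psi\psi^\top]\Lambda.\tag{2}$$
*For symmetric classes, $A$, $R$ and $\Lambda$ are multiples of $I$.*

The equation for $M$ has a unique solution, continuous in $(V,\Lambda)$, because it defines a proximal map of a convex function.

*Proof.* Here $\tilde O$ denotes a bound up to powers of $\log n$ that holds with probability at least $1-n^{-10}$. Let $X$ be the data matrix. Let $\mathsf X_i$ be the map $\Theta\mapsto\Theta x_i$, with adjoint $\mathsf X_i^*v=vx_i^\top$.

**Step 1: curvature.** With probability $1-e^{-cn}$, we have $\|X\|_{\rm op}\le C\sqrt n$, and every submatrix $X_S$ with at least $(1+\kappa)n/2$ rows has least singular value at least $c\sqrt n$.

To see the second claim, fix a unit vector $u$. The variables $x_i^\top u$ are independent with densities at most one, so $\mathbb P(|X_Su|\le2\delta\sqrt n)\le(C\delta)^{|S|}$. Take a union bound over $2^n$ subsets and a net of size $(C/\delta)^d$, with $\delta$ small. We work on this event.

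For $\Theta$ in a fixed ball, $\sum_i|\Theta x_i|^2\le Cn$. Hence all but $(1-\kappa)n/4$ of the logit vectors are bounded by a constant. It follows that $\nabla^2L_n\succeq cn$ on that ball, even after one sample is deleted.

Choose a smooth convex function $\chi$ that vanishes on $[0,B]$ and has $\chi''=1$ on $[B+1,\infty)$. Set $F=L_n+n\chi(\|\cdot\|)$, and let $F_i$ omit sample $i$. The Hessians of $F$ and $F_i$ lie between $cn$ and $Cn$ everywhere. Their minimizers $\tilde\Theta$ and $\tilde\Theta_i$ are bounded, since $F(0)=n\log K$. W.h.p. $\tilde\Theta=\hat\Theta$ and the penalty is inactive.

**Step 2: leaving one out.** Put
$$\mathcal H_i=\nabla^2F_i(\tilde\Theta_i),\qquad V_i=\tilde\Theta_ix_i,\qquad\Lambda_i=\mathsf X_i\mathcal H_i^{-1}\mathsf X_i^*.$$
Let $M_i^\circ=V_i+\Lambda_i\psi_i^\circ$ with $\psi_i^\circ=e_{y_i}-p(M_i^\circ)$, and set $D_i=\mathcal H_i^{-1}\mathsf X_i^*\psi_i^\circ$. Then $(\tilde\Theta_i+D_i)x_i=M_i^\circ$ and $\|D_i\|=O(n^{-1/2})$. For any $U$ independent of sample $i$,
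$$|\langle U,D_i\rangle|\le\sqrt2\,|(\mathcal H_i^{-1}U)x_i|=\tilde O(\|U\|/n).\tag{3}$$
In particular, $\max_{l\ne i}|D_ix_l|=\tilde O(n^{-1/2})$.

The gradient $\nabla F(\tilde\Theta_i+D_i)$ equals $\nabla F_i(\tilde\Theta_i+D_i)-\mathcal H_iD_i$. This is a Taylor remainder, of norm at most
$$C\|X\|_{\rm op}\Big(\sum_{l\ne i}|D_ix_l|^4\Big)^{1/2}+Cn\|D_i\|^2=\tilde O(1).$$
Strong convexity gives
$$\tilde\Theta=\tilde\Theta_i+D_i+\tilde O(1/n),\qquad M_i:=\tilde\Theta x_i=M_i^\circ+\tilde O(n^{-1/2}).\tag{4}$$

**Step 3: concentration.** As functions of $\Theta$ on a fixed ball, the entries of $\Theta\Theta^{*\top}$, $\Theta\Theta^\top$ and $\operatorname{tr}_d[\nabla^2F_i(\Theta)^{-1}]$ have bounded gradients and Hessians.

For the last of these, differentiate $\mathcal H=\nabla^2F_i(\Theta)$ along a unit direction $U$. We have
$$\|\dot{\mathcal H}\|_F\le C\|X\|_{\rm op}^2\Big(\sum_l|Ux_l|^2\Big)^{1/2}+Cn^{3/2}=O(n^{3/2}),$$
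$$\|\ddot{\mathcal H}\|_*\le C\sum_l|x_l|^2|Ux_l|^2+Cn^2=O(n^2).$$
Since $\|\mathcal H^{-1}\|_{\rm op}=O(1/n)$, the first two derivatives of $\mathcal H^{-1}$ have nuclear norm $O(1)$, as required.

By (3) and (4), each of these entries changes by $\tilde O(1/n)$ between $\tilde\Theta_i$ and $\tilde\Theta$. Restoring sample $i$ to the Hessian is a perturbation of rank less than $K$, so it changes the partial trace of the inverse by $O(1/n)$.

Thus $\tilde\Theta\Theta^{*\top}$, $\tilde\Theta\tilde\Theta^\top$ and $\operatorname{tr}_d[\nabla^2F(\tilde\Theta)^{-1}]$ are each within $\tilde O(1/n)$ of a function of the other samples. Project them onto a large Frobenius ball to control the exceptional events. Efron–Stein then shows that their variances vanish, and their means supply the deterministic sequence. The upper bound on the Hessian gives $\Lambda\succ0$.

For symmetric classes, every permutation of the classes is realized by an orthogonal map of $\mathbb R^d$. The means therefore commute with all permutations, and so are multiples of $I$.

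**Step 4: the equations.** Pass to a convergent subsequence. Hanson–Wright gives $\Lambda_i\to\Lambda$ in probability. By (4), $(\eta_i,y_i,M_i)$ converges in law to $(\eta,y,M)$.

W.h.p. $\sum_i(e_{y_i}-p(M_i))x_i^\top=0$. Multiply by $\Theta^{*\top}$ and by $\hat\Theta^\top$, and take expectations on the good events. Exchangeability of the samples gives (1). Uniform integrability follows from $n^{-1}\sum_i|M_i|^2\le C$.

By (4), $\|\nabla^2F_i(\tilde\Theta)-\mathcal H_i\|_{\rm op}=\tilde O(\sqrt n)$. The Woodbury identity therefore gives
$$\mathsf X_i\nabla^2F(\tilde\Theta)^{-1}\mathsf X_i^*=(\Lambda^{-1}+H(M_i))^{-1}+o_P(1),$$
and the left side is bounded on the event of Step 1. When the penalty is inactive, the partial trace of $\nabla^2F\,(\nabla^2F)^{-1}=\mathrm{Id}$ reads
$$\sum_iH(M_i)\,\mathsf X_i\nabla^2F(\tilde\Theta)^{-1}\mathsf X_i^*=dI.$$
Dividing by $n$ and taking expectations gives $J\Lambda=\kappa I$.

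Finally, (1) gives $\mathbb E[\psi(\xi+\Lambda\psi)^\top]=0$, and Gaussian integration by parts gives $\mathbb E[\psi\xi^\top]=-JR$. This proves (2). ∎

The limit points form a compact set. So a strict inequality between continuous functions of $(A,R)$ that holds at every limit point holds w.h.p. with a fixed margin. It suffices from now on to study one limit point.

### A.2 Proof of Theorem 3.1

Write $A=\alpha I$, $R=r^2I$ and $\Lambda=\lambda I$. By (2), $r>0$. Put
$$Q=\alpha^2\gamma^2+r^2,\qquad\rho=\alpha\gamma^2/Q.$$
Then $\hat\rho\to\rho$ and $\|\hat\Theta\|^2\to(K-1)Q$. The theorem follows from
$$0<\rho<1-\frac\lambda Q,\qquad\lambda\ge\frac{K\kappa}{1-\kappa}.\tag{5}$$

The eigenvalues of $H$ on $\mathbb V$ average at most $1/K$. Taking the trace in $J\Lambda=\kappa I$ and applying Jensen's inequality gives $\kappa\le\lambda/(K+\lambda)$. This is the last bound in (5).

**Step 1: the fitted probabilities.** Let $T=V+\lambda\bar e_y$. Then $p(M)=P(T)$, where $P$ does not depend on $y$ and is defined by
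$$\log P_j+\lambda P_j=T_j-\nu(T),\qquad\sum_jP_j=1.$$

*Each $P_j$ is log-concave.* Let $\omega$ be the inverse of $z\mapsto\log z+\lambda z$. It is increasing and convex, so $\log\omega(z)=z-\lambda\omega(z)$ is increasing and concave. The epigraph of $\nu$ is $\{(T,\nu):\sum_j\omega(T_j-\nu)\le1\}$, which is convex. Hence $\log P_j=\log\omega(T_j-\nu(T))$ is concave.

*The coefficient $\alpha$ is positive.* The Jacobian of $P$ is $H(I+\lambda H)^{-1}\succeq0$. So, with $r$ and $\lambda$ fixed, $\mathbb E\langle\eta,\psi\rangle$ is nonincreasing in $\alpha$. At $\alpha=0$, $T$ is independent of $\eta$ given $y$. By symmetry $\mathbb E[\eta\mid y]=c\bar e_y$, and $c>0$ because $(\eta_1-\eta_2)(p_1(\eta)-p_2(\eta))>0$ almost surely. Thus $\mathbb E\langle\eta,\psi\rangle=c\,\mathbb E[1-P_y(T)]>0$ at $\alpha=0$. Now (1) forces $\alpha>0$, and so $\rho>0$.

**Step 2: two classes at a time.** For any vector $W$, we have $\langle W,\psi\rangle=\sum_{l\ne y}P_l(T)(W_y-W_l)$. Put
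$$u=\eta_1-\eta_2,\qquad w=T_1-T_2,\qquad m=M_1-M_2.$$
By symmetry of the classes, (1) implies
$$\mathbb E[\mathbf 1\{y=1\}P_2(T)\,u]=0,\qquad\mathbb E[\mathbf 1\{y=1\}P_2(T)\,m]=0.\tag{6}$$

Let $b=\lambda/r^2$ and $a=1-b\alpha$. On $\{y=1\}$, the density of $(\eta,T)$ is proportional to
$$f(\eta)\exp\Big(-\frac{|\eta|^2}{2\gamma^2}-\frac{|T-\alpha\eta|^2}{2r^2}+a\eta_1+bT_1\Big).$$
Here $f=1/\sum_je^{\eta_j}$ in the softmax model, and $f=1$ in the mixture.

Fix the components of $\eta$ and $T$ orthogonal to $e_1-e_2$. The expectations in (6) become integrals against a positive multiple of
$$\mu(u,w)=f(u)\,P_2(w)\exp\Big(-\frac{u^2}{4\gamma^2}-\frac{(w-\alpha u)^2}{4r^2}+\frac{au+bw}2\Big).$$
In both models $f(u)$ is even and log-concave.

Exchanging classes 1 and 2 shows that $m=m(w)$ is odd and that $P_2(-w)=P_1(w)=e^{m(w)}P_2(w)$. Also $w=m+\lambda(P_1-P_2)$, and $P_1-P_2$ has the sign of $m$. Therefore
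$$0<m(w)<w\qquad\text{for }w>0.\tag{7}$$

Suppose, for a contradiction, that $\rho\ge1-\lambda/Q$. Equivalently,
$$\alpha(1-\alpha)\gamma^2\ge r^2-\lambda.\tag{8}$$
We show that one of the equations in (6) fails. Which one depends only on the sign of $r^2-\lambda$.

**Step 3: the case $r^2\ge\lambda$.** Here (8) gives $\alpha\le1$. The function $g(w)=e^{w/2}P_2(w)$ is log-concave. By (7), $g(w)>g(-w)$ for $w>0$.

Let $\bar g$ be the convolution of $g$ with the $\mathcal N(0,2r^2)$ density $\phi$. It is log-concave, and for $z>0$,
$$\bar g(z)-\bar g(-z)=\int_0^\infty\big(g(w)-g(-w)\big)\big(\phi(z-w)-\phi(z+w)\big)\,dw>0.$$
Put $h=r^2-\lambda\ge0$. For $z>0$, the point $z-h$ is a convex combination of $z+h$ and $-z-h$, with positive weight on the former. Log-concavity then gives
$$\bar g(z-h)>\bar g(-z-h).\tag{9}$$

Write $e^{bw/2}P_2(w)=e^{-(1-b)w/2}g(w)$ and complete the square in $w$. Since $a-(1-b)\alpha=1-\alpha$, we obtain
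$$\int\mu(u,w)\,dw\ \propto\ f(u)\,e^{-u^2/(4\gamma^2)}\,e^{(1-\alpha)u/2}\,\bar g(\alpha u-h).$$
By (9) and $0<\alpha\le1$, this is strictly larger at $u>0$ than at $-u$. So $\iint u\,\mu>0$ for every value of the fixed components, contradicting the first equation in (6).

**Step 4: the case $r^2<\lambda$.** Now $b>1$. Put $v=2\gamma^2r^2/Q$ and
$$\varphi(z)=\log\int e^{zu-u^2/(2v)}f(u)\,du.$$
This function is even and convex. Up to a constant, $e^{\varphi(z)-vz^2/2}$ is a Gaussian convolution of $f$ evaluated at $vz$, so it is log-concave. Hence $0\le\varphi''\le v$, and for all $z_1,z_2$,
$$\varphi(z_1)-\varphi(z_2)\ge\min\{0,\ v(z_1^2-z_2^2)/2\}.\tag{10}$$

Integrating out $u$ gives
$$\mu(w):=\int\mu(u,w)\,du=P_2(w)\exp\Big(-\frac{w^2}{4r^2}+\frac{bw}2+\varphi\Big(\frac a2+\frac{\alpha w}{2r^2}\Big)\Big).$$
For $w>0$, (10) yields
$$\log\frac{\mu(w)}{\mu(-w)}\ge bw-m(w)+\min\{0,a\rho w\}=\min\{b,\ b+a\rho\}\,w-m(w).$$
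Since $1-\alpha\rho=r^2/Q$, we have $b+a\rho=\rho+\lambda/Q$, which is at least one by our supposition. By (7), the logarithm is positive. So $\int m(w)\mu(w)\,dw>0$, contradicting the second equation in (6).

Both cases are impossible, which proves (5). ∎

### A.3 Proof of Theorem 3.2

Let $G$ be standard Gaussian on $\mathbb V$. In the limit, the law of $y$ given $V=v$ is
$$q(v)=\mathbb E\,p(\rho v+sG).$$
In the softmax model this follows from Gaussian conditioning, with $s^2=\gamma^2r^2/Q$. In the mixture, $V\mid y\sim\mathcal N(\alpha\gamma^2\bar e_y,QI)$, and Bayes' rule gives the formula with $s=0$.

Direct differentiation shows that the Laplacian of $p_j$ is $-2\sum_lp_jp_l(p_j-p_l)$. Therefore
$$\frac{d}{d(s^2)}\,\mathbb Ep_j(z+sG)=-\sum_l\beta_{jl},\qquad\beta_{jl}=\mathbb E\big[(p_jp_l(p_j-p_l))(z+sG)\big].$$
The integrand is odd under the exchange of coordinates $j$ and $l$, and is positive where coordinate $j$ is larger. If $z_j\ge z_l$, the Gaussian density is at least as large on that side. So $\beta_{jl}=-\beta_{lj}$, and $\beta_{jl}\ge0$ whenever $z_j\ge z_l$.

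It follows that increasing $s$ cannot increase the probability of the top class of $z$. Nor can it increase $\langle z,\mathbb Ep(z+sG)\rangle$, whose derivative is $-\sum_{j<l}(z_j-z_l)\beta_{jl}$. Taking $z=\rho v$, with $v\ne0$ and $j=\arg\max v$, we get
$$q_j(v)\le p_j(\rho v)<p_j(tv)\quad\text{for all }t>\rho,\qquad\langle v,q(v)\rangle\le\langle v,p(\rho v)\rangle.\tag{11}$$

*(a)* Take $t=1$ in (11) and average over the level set $\{\hat p=\tau\}$. This gives $\Delta_\tau>0$ at the limit point.

It remains to check continuity in $(A,R)$. The surface $\{p_j=\tau\}$ is a graph over the hyperplane orthogonal to $\bar e_j$. On it, the derivative of $p_j$ along $\bar e_j$ is the constant $\tau(1-\tau)$. In graph coordinates, the conditional density of $V$ is therefore proportional to its unconditional density, restricted to the part where $j$ is the top class. Since $R\succ0$, dominated convergence gives continuity.

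*(b) and (c)* For every $n$ and $t>0$,
$$|\mathrm{Gap}(t\hat\Theta)|\le\mathrm{ECE}(t\hat\Theta)\le\mathbb E\big|p_{\hat y}(t\hat\Theta x)-\mathbb P(y=\hat y\mid\hat\Theta x)\big|.$$
For $t\ge\rho$, (11) shows that both bounds converge to $\mathbb E[p_{\hat y}(tV)-q_{\hat y}(V)]$. This limit is strictly increasing in $t$, and in the mixture it vanishes at $t=\rho$. By (5), $\hat t$ converges to a point of $(\rho,1)$. Both statements about ECE follow.

The limiting test cross-entropy is strictly convex in $t$, with derivative $\mathbb E\langle V,p(tV)-q(V)\rangle$. By (11), the derivative is nonnegative at $t=\rho$. Hence $t^*\le\hat\rho+o_P(1)$. ∎

### A.4 Expansion for small $\kappa$

Consider the softmax model with any $\Gamma$. Constants here depend only on $K$ and $\Gamma$, and random remainders are bounded in every fixed $L^q$. Put $\bar H=\mathbb EH(\eta)$ and $\Sigma=\bar H^{-1}$, and write $\nabla^2p:\Sigma=\sum_{j,l}\Sigma_{jl}\partial_j\partial_lp$.

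Since $H\succ0$ on $\mathbb V$, there is a unique linear function $\mathsf B\eta$ of $\eta$, with values in $\mathbb V$, for which
$$\mathcal D(\eta)=H(\eta)\mathsf B\eta+\tfrac12\nabla^2p(\eta):\Sigma\qquad\text{satisfies}\qquad\mathbb E[\mathcal D(\eta)\eta^\top]=0.\tag{12}$$

**Lemma A.2.** *Assumption 2.1 holds for small $\kappa$, and every limit point satisfies*
$$R=\kappa\Sigma+O(\kappa^{3/2}),\qquad A\eta=\eta+\kappa\mathsf B\eta+O(\kappa^{3/2}),$$
$$\mathbb E[p(V)-p(\eta)\mid\eta]=\kappa\mathcal D(\eta)+O(\kappa^{3/2}).\tag{13}$$
*For every smooth $W:\mathbb V\to\mathbb R^K$ with bounded derivatives,*
$$\mathbb E\langle W(V),p(V)-p(\eta)\rangle=\kappa\,\mathbb E\big[\langle W,\mathcal D\rangle+\operatorname{tr}(\nabla W^\top H\Sigma)\big](\eta)+O_W(\kappa^{3/2}).\tag{14}$$

*Proof.* Let $\psi_i^0=e_{y_i}-p(\eta_i)$. Then
$$\|\nabla L_n(\Theta^*)\|^2=\sum_{i,l}\langle\psi_i^0,\psi_l^0\rangle\langle x_i,x_l\rangle.$$
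The diagonal terms sum to at most $3nd$ w.h.p. The remaining sum has mean zero and variance $O(n^2d)$. So $\|\nabla L_n(\Theta^*)\|\le2\sqrt{nd}$ w.h.p.

Step 1 of Section A.1 gives $\nabla^2L_n\succeq c_0n$ on the unit ball around $\Theta^*$, with $c_0$ uniform in $\kappa\le1/2$. For small $\kappa$ the minimizer therefore exists and $\|\hat\Theta-\Theta^*\|=O(\sqrt\kappa)$. It follows that $V-\eta=O(\sqrt\kappa)$ and $\Lambda=O(\kappa)$.

With $\psi^0=e_y-p(\eta)$, we have $\psi=\psi^0+O(\sqrt\kappa)$. Thus $J$ and $\mathbb E[\psi\psi^\top]$ both equal $\bar H+O(\sqrt\kappa)$. By (2), $\Lambda$ and $R$ both equal $\kappa\Sigma+O(\kappa^{3/2})$.

Next, $p(M)=p(V)+H(\eta)\Lambda\psi^0+O(\kappa^{3/2})$ and $\mathbb E[\psi^0\mid\eta]=0$. So (1) gives
$$\mathbb E[(p(V)-p(\eta))\eta^\top]=O(\kappa^{3/2}).\tag{15}$$
Let $D=A\eta-\eta$. Taylor expansion gives
$$\mathbb E[p(V)-p(\eta)\mid\eta]=HD+\tfrac12\nabla^2p:R+O(|D|^2+\kappa^{3/2}).$$
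On linear functions of $\eta$, the map $D\mapsto\mathbb E[HD\eta^\top]$ is invertible. So (15) first gives $D=O(\kappa)$, and then $D=\kappa\mathsf B\eta+O(\kappa^{3/2})$. This proves (13).

Expanding $W(V)=W(\eta)+\nabla W(\eta)\xi+O(\kappa)$ and $p(V)-p(\eta)=H\xi+O(\kappa)$ then gives (14). ∎

In particular $R\succ0$ for small $\kappa$, so the quantities in Theorems 4.1, 4.2 and 5.1 are continuous at every limit point.

### A.5 Proof of Theorem 4.1

Order the classes as $(+,0,-)$. Put $e=(1,0,-1)/\sqrt2$ and $e'=(1,-2,1)/\sqrt6$. Then $\eta=se$, where $s$ has a centered Gaussian density $\phi$. By symmetry, $\Sigma=\sigma_1ee^\top+\sigma_2e'e'^\top$ with $\sigma_1,\sigma_2>0$.

The quantity to be bounded is the left side of (14) for $W(v)=\varpi(\max_jp_j(v))\,e_{\arg\max v}$. This function fails to be smooth only on a compact set disjoint from the line $\mathbb Re$. Smoothing it away from the line changes the expectation by $O(\kappa^2)$, so (14) applies.

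The two half-lines contribute equally. After integrating by parts, the coefficient of $\kappa$ is
$$2\int_0^\infty\varpi(p_+(se))\,\mathcal G(s)\,\phi(s)\,ds,\qquad\mathcal G=\mathcal D_+-\frac1\phi\,\frac d{ds}\Big[\phi\Big(\sigma_1\partial_ep_++\sigma_2\frac{(\partial_{e'}p_+)^2}{\partial_ep_+}\Big)\Big].$$
At $s=0$ we have $\phi'=0$, $\mathsf B\eta=0$ and
$$\partial_ep_+=\frac1{3\sqrt2},\qquad\partial_e^2p_+=\frac1{18},\qquad\partial_{e'}^2p_+=-\frac1{18}.$$
Using $\partial_{e'}p_+=3p_+p_0/\sqrt6$, the derivative of $(\partial_{e'}p_+)^2/\partial_ep_+$ at $s=0$ is $5/54$. Therefore
$$\mathcal G(0)=\frac{\sigma_1-\sigma_2}{36}-\frac{\sigma_1}{18}-\frac{5\sigma_2}{54}<0.$$
By continuity, $\mathcal G<0$ near zero. Choose a nonzero $\varpi\ge0$ supported sufficiently close to $1/3$, and then take $\kappa$ small. ∎

### A.6 Proof of Theorem 4.2

Put $\mathsf m=e^{\gamma^2/2}=\log^2N$. Here $\tilde O$ hides powers of $\log N$, and $\approx$ means equality up to a factor $1+\tilde O(1/N)$. For each fixed $j$, $\mathbb Ee^{j\gamma|Z|}=\tilde O(1)$.

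**Step 1: the noise covariance.** The matrix $\bar H$ is a graph Laplacian with weights $\mathbb E[p_jp_l]$. The softmax denominator is $N+2\cosh\gamma Z$. So the weight between two neutral classes, or between $+$ and $-$, is $\approx N^{-2}$. The weight between a neutral class and $\pm$ is $\approx\mathsf mN^{-2}$.

Consequently $\bar H$ has eigenvalue $\approx1/N$ on differences of neutral classes. Its two remaining eigenvalues on $\mathbb V$ are $\approx\mathsf m/N$.

Let $\Omega_{jl}=(e_j-e_l)^\top\Sigma(e_j-e_l)$. For distinct neutral classes $l$ and $l'$,
$$\Omega_{ll'}\approx2N,\qquad\Omega_{+l}\approx N(1+1/\mathsf m).$$
All $\Omega_{jl}$ are at most $3N$, and $\|\Sigma\|_{\rm op}\le2N$.

**Step 2: the change in the top probability.** Differentiating the softmax twice gives
$$\nabla^2p_+:\Sigma=p_+\Big(\sum_lp_l\Omega_{+l}-\sum_{j,l}p_jp_l\Omega_{jl}\Big).$$
Put $c_*=(1-1/\mathsf m)/2$. Since $N(p_++p_-)\le2e^{\gamma|Z|}$, the bracket equals $-2Nc_*+\tilde O(e^{\gamma|Z|})$.

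By symmetry and the uniqueness in (12), $\mathsf B\eta=N\beta\eta$ for a scalar $\beta$. Also $(H\eta)_+=\gamma Z\,p_+(1-p_++p_-)$. Hence
$$\mathcal D_+=(\beta\gamma Z-c_*)e^{\gamma Z}+\tilde O\big((1+|\beta|)e^{3\gamma|Z|}/N\big).$$
We have $\mathbb E[Ze^{\gamma Z}]=\gamma\mathsf m$ and $\mathbb E[Z^2e^{\gamma Z}]=(1+\gamma^2)\mathsf m$. The condition $\mathbb E[Z\mathcal D_+]=0$ therefore gives $\beta=c_*/(1+\gamma^2)+\tilde O(1/N)$.

The main term of $\mathcal D_+$ is bounded on $\{Z<0\}$, so
$$\mathbb E[\mathcal D_+\mathbf 1\{Z>0\}]=\mathsf m(\beta\gamma^2-c_*)+O(1)=-\frac{c_*\mathsf m}{1+\gamma^2}+O(1).\tag{16}$$

**Step 3: changes of the predicted class.** Let $j^*=\arg\max\eta$, $\hat j=\arg\max V$ and $\delta_j=p_j(V)-p_j(\eta)$. The limiting gap is
$$\mathbb E\delta_{\hat j}=\mathbb E\delta_{j^*}+\mathbb E[\delta_{\hat j}-\delta_{j^*}].$$
By (13) and symmetry, $\mathbb E\delta_{j^*}$ equals $2\kappa$ times (16), up to $O_N(\kappa^{3/2})$.

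Put $\zeta=\|\xi\|_\infty$. For small $\kappa$, we have $\|A\eta-\eta\|_\infty\le\gamma|Z|/4$. If $\hat j\ne j^*$, then $\gamma|Z|\le2\|V-\eta\|_\infty$, and hence
$$\gamma|Z|\le4\zeta,\qquad\|V-\eta\|_\infty\le2\zeta.$$
On this event every $|\delta_j|$ is at most $4\zeta e^{12\zeta}/K$. Given $\xi$, the event has probability at most $4\zeta/\gamma$. Each coordinate of $\xi$ has variance at most $3N\kappa$. So for small $\kappa$,
$$\big|\mathbb E[\delta_{\hat j}-\delta_{j^*}]\big|\le\frac{32}{K\gamma}\,\mathbb E[\zeta^2e^{12\zeta}]\le\frac{C\kappa\log N}\gamma,$$
where $C$ is an absolute constant.

Altogether, the limiting gap is
$$\kappa\Big(-\frac{\log^2N-1}{1+\gamma^2}+O\Big(\frac{\log N}\gamma\Big)\Big)+O_N(\kappa^{3/2}).$$
Take $N$ large and then $\kappa$ small. ∎

### A.7 Proof of Theorem 5.1

The derivative of the limiting test cross-entropy is $h(t)=\mathbb E\langle V,p(tV)-p(\eta)\rangle$. Apply (14) with $W(v)=v$. The first term vanishes by (12), and the second equals $\operatorname{tr}(\bar H\Sigma)=K-1$. Thus
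$$h(1)=(K-1)\kappa+O(\kappa^{3/2}).$$
Moreover,
$$h'(t)=\mathbb E[V^\top H(tV)V]=\mathbb E[\eta^\top H(\eta)\eta]+O(\sqrt\kappa+|t-1|).$$
The leading term is positive because $\Gamma\ne0$. The unique zero of the increasing function $h$ is therefore
$$1-\frac{(K-1)\kappa}{\mathbb E[\eta^\top H(\eta)\eta]}+O(\kappa^{3/2}).$$
By strict convexity, $t^*$ converges to this zero along the corresponding subsequence. ∎
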